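# Monotonicity of the Expected Monochromatic Matching Cost of Poisson Samples in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in every separable metric space, the expected cost of a minimum monochromatic matching on a Poisson sample is a nondecreasing function of the (finite) intensity measure. The same holds for random subsets of a finite set whose points are kept independently with probabilities at most $1/2$. Both results follow from a sharp lower bound on the average effect of adding one point, and tree metrics are exactly the spaces in which this bound is always attained. For i.i.d. samples of fixed even size $n$ with a finite first moment, we prove monotonicity up to a factor of $1-6/\sqrt n$.

## 1 Introduction

The task of pairing up a set of points as cheaply as possible appears in settings as different as vehicle routing and the study of planar spin glasses. When the points are random, much is known about the order of magnitude of the optimal cost and about its fluctuations. A more basic question seems to have been passed over: *If we sample more points, must the expected cost of matching them go up?*

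The probabilistic study of such problems goes back to Beardwood, Halton and Hammersley [1]. For $n$ uniform points in $[0,1]^k$ with $k\ge2$, the minimum matching cost is asymptotic to a constant times $n^{1-1/k}$; see Yukich [13]. Talagrand [12] studied its concentration. Feng [9] recently bounded its variance in metric spaces that admit a suitable partition. These results do not compare the means at two given sample sizes.

For some related problems the comparison is easy. A shortest tour cannot get shorter when a point is added. The cost of a *bichromatic* matching is a norm of the difference of two counting measures, so convexity applies. Feng [8] uses convexity to show that the expected transport cost per point decreases with the sample size in any metric space. Neither argument is available for the *monochromatic* matching, whose cost drops to zero when every point is duplicated.

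Our starting point is the work of Csaba, Plick and Shokoufandeh [5] on hierarchically separated trees (HSTs). They proved the following.

**Theorem 1.1** ([5]). *Let $W$ consist of $n$ independent uniform leaves of a balanced HST with branching factor $b$, depth $\delta$ and weight ratio $\lambda$, and let $h=\min(\delta,\log_b n)$. The expected cost of a minimum matching on $W$ is $\Theta\big(\sum_{k=1}^h(b\lambda)^k\big)$, with constants depending on $b$ and $\lambda$.*

Their proof expresses the cost through the parities of the numbers of points in the subtrees. The probability that such a number is odd grows with the sample, and this answers our question on their trees. The parity formula fails already on a cycle of length four. Approximating a metric by HSTs does not help, since even a constant distortion destroys an exact inequality.

We show that monotonicity nevertheless holds in general, and that trees are the extreme case. Let $F(V)$ be the average matching cost of the even subsets of a finite point set $V$. Our main result is that in every metric space, for $|V|\ge2$,
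$$F(V\cup\{x\})-F(V)\ \ge\ \frac14\min_{u\ne v\in V}\big(d(u,x)+d(x,v)-d(u,v)\big)\ \ge\ 0.$$
The first inequality is an equality for all $V$ and $x$ exactly when $d$ is a tree metric. We derive three consequences for separable metric spaces.

- The expected cost of a Poisson sample is nondecreasing in its finite intensity measure. For independent selection from a finite set, it is nondecreasing in each selection probability, provided that all of them are at most $1/2$.
- If an odd point out is matched to a fixed depot, and the first moment is finite, then the expected Poisson cost per unit of intensity is nonincreasing as the intensity is scaled up.
- For i.i.d. samples with a finite first moment and even sizes $n\le n'$, the expected costs satisfy $m_{n'}\ge(1-6/\sqrt n)\,m_n$. We do not know whether this factor can be removed.

The proof rests on a fact about weighted graphs: the maximum matching weights of the even induced subgraphs add up to at least those of the odd ones. For unweighted bipartite graphs, the difference is Crapo's beta invariant [4] of a transversal matroid. That invariant has been extended to even delta-matroids; see Ellis-Monaghan et al. [7]. We reduce arbitrary weights to the unweighted case by localizing in a space of vertex prices. This step is related in spirit to Speyer's use of the beta invariant on subdivisions of matroid polytopes [11]. To our knowledge, the weighted inequality and its consequences for random matching are new.

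Section 2 fixes the definitions, and Section 3 treats trees. Section 4 proves the inequality for weighted graphs, which Section 5 applies to general metric spaces. Section 6 deals with samples of fixed size, and Section 7 closes with open questions.

## 2 Definitions of problems

Let $(\mathcal X,d)$ be a separable metric space. A *configuration* is a finite multiset of points of $\mathcal X$, in which copies of the same point count as different elements. We write $V+x$ and $V-x$ for the addition and removal of one element.

**Minimum matching.** For $|W|$ even, $M(W)$ is the least total length of a perfect matching of $W$. For $|W|$ odd, we follow [5] and set $M(W)=\min_{z\in W}M(W-z)$.

**Minimum matching with a depot.** Fix $o\in\mathcal X$. We set $M^o(W)=M(W)$ for $|W|$ even, and $M^o(W)=M(W+o)$ for $|W|$ odd.

**Average matching cost.** $F(V)$ is the mean of $M(T)$ over all subsets $T\subseteq V$ of even size, including the empty set.

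We write $\Pi_\mu$ for a Poisson process whose intensity is the finite Borel measure $\mu$. We say that $\mu$ has a *finite first moment* if $\int d(o,x)\,d\mu(x)<\infty$. For $|V|\ge2$ we put
$$(u|v)_x=\tfrac12\big(d(u,x)+d(x,v)-d(u,v)\big),\qquad \gamma(x,V)=\min_{u\ne v\in V}(u|v)_x\ \ge0 .$$

The union of perfect matchings of two even sets $A$ and $B$ contains disjoint paths that pair up the elements of $A\triangle B$. Shortcutting these paths gives
$$M(A\triangle B)\le M(A)+M(B).\tag{1}$$

## 3 Matching in trees

We first take $\mathcal X$ to be the vertex set of a finite tree with positive edge weights $\ell_e$, for example an HST. For each edge $e$, let $A_e$ be the side of $e$ that does not contain $o$. The next lemma is a standard form of the parity count used in [5].

**Lemma 3.1.** *For $|T|$ even, $M(T)$ is the total weight of the edges $e$ for which $|T\cap A_e|$ is odd.*

**Proof:** The number of matched pairs whose path uses $e$ has the parity of $|T\cap A_e|$. In a minimum matching this number is at most one, since two pairs using $e$ could be rematched more cheaply on the two sides of $e$. $\square$

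In particular,
$$\mathbf E M^o(\Pi_{t\mu})=\tfrac12\sum_e\ell_e\big(1-e^{-2t\mu(A_e)}\big),\tag{2}$$
which is nondecreasing and concave in $t$.

**Proposition 3.2.** *In a tree, $F(V+x)-F(V)=\gamma(x,V)/2$ whenever $|V|\ge2$.*

**Proof:** Let $T$ be a uniform even subset of $V$. If $e$ separates two elements of $V$, then toggling those two shows that $|T\cap A_e|$ is odd with probability $1/2$. Otherwise it is always even. Hence $F(V)$ is half the weight of the subtree spanned by $V$.

Adding $x$ increases this weight by the distance from $x$ to the subtree. That distance is $\gamma(x,V)$, because $(u|v)_x$ is the distance from $x$ to the path joining $u$ and $v$. $\square$

## 4 Alternating sums of matching weights

Let $U$ be a finite set with a real weight $w_{uv}$ on each pair. For $T\subseteq U$, let $\nu(T)$ be the maximum weight of a matching, not necessarily perfect, on $T$. Our aim in this section is to show that $\sum_T(-1)^{|T|}\nu(T)\ge0$.

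### 4.1 Exchange functions

Call $\omega:2^U\to\mathbb R\cup\{-\infty\}$ an *exchange function* if it is not identically $-\infty$ and has the following property. Whenever $\omega(A)$ and $\omega(B)$ are finite and $v\in A\triangle B$, there is $v'\in A\triangle B$ with $v'\ne v$ and
$$\omega(A\triangle\{v,v'\})+\omega(B\triangle\{v,v'\})\ge\omega(A)+\omega(B).\tag{3}$$
These are the valuated delta-matroids of Dress and Wenzel [6]. We call $\omega$ *even* (resp. *odd*) if every set on which it is finite has even (resp. odd) size.

We identify a family $D\subseteq2^U$ with the function that is $0$ on $D$ and $-\infty$ elsewhere. If this is an exchange function, we call $D$ an *exchange family*.

The following example is well known.

**Lemma 4.1.** *Let $\omega(S)$ be the maximum weight of a perfect matching of $S$, with $\omega(S)=-\infty$ for $|S|$ odd. Then $\omega$ is an even exchange function.*

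**Proof:** Take optimal perfect matchings of $A$ and $B$. In their union, $v$ is one end of an alternating path whose other end $v'$ also lies in $A\triangle B$. Swapping the two matchings along this path gives (3). $\square$

Given *prices* $a\in\mathbb R^U$, write $a(S)=\sum_{v\in S}a_v$ and
$$\phi(a)=\max_{S\subseteq U}\big(\omega(S)-a(S)\big).$$
Let $D(a)$ be the family of maximizers. The exchange in (3) leaves $a(A)+a(B)$ unchanged. Therefore $\omega(S)-a(S)$ is again an exchange function, and $D(a)$ is an exchange family.

**Lemma 4.2.** *Let $D$ be an exchange family, and let $c\in\mathbb R^U$ be such that $c(S)$ is constant on $D$. Put $Z=\{v:c_v=0\}$. Then $(B\cap Z)\cup(A\setminus Z)\in D$ for all $A,B\in D$. That is, $D$ is the product of a family on $Z$ and a family on $U\setminus Z$.*

**Proof:** Suppose $v\in(A\triangle B)\cap Z$. By (3), $A'=A\triangle\{v,v'\}$ lies in $D$ for some other $v'\in A\triangle B$. Since $c(A')=c(A)$ and $c_v=0$, we have $v'\in Z$. Thus $A'$ agrees with $A$ outside $Z$ and is closer to $B$ on $Z$. Repeat until it agrees with $B$ on $Z$. $\square$

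### 4.2 Increments over boxes

Let $Q=\prod_{v\in I}[s_v,t_v]$ be a closed box with $s_v<t_v$. For $T\subseteq I$, let $q^T$ be the corner with coordinates $s_v$ on $T$ and $t_v$ elsewhere. The *increment* of a function $h$ over $Q$ is
$$\Delta_Qh=\sum_{T\subseteq I}(-1)^{|T|}h(q^T).$$
For $I=\emptyset$ this is the single value of $h$. We use two properties, valid for every function $h$. Increments add when $Q$ is cut into a grid of smaller boxes. Also, $\Delta_Qh=0$ if, on $Q$, the function $h$ does not depend on one of the coordinates.

Fix $u\in U$ and put $I=U\setminus\{u\}$. We regard a vector in $\mathbb R^I$ as a price vector whose $u$-coordinate is zero. For an exchange function $\omega$, define $h_\omega:\mathbb R^I\to\{0,1\}$ by
$$h_\omega(a)=1\iff\text{every member of }D(a)\text{ contains }u.$$
For $a'$ sufficiently close to $a$, the family $D(a')$ consists of the members of $D(a)$ that minimize $(a'-a)(S)$. Hence
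$$h_\omega(a')=h_{D(a)}(a'-a)\qquad\text{for all $a'$ in a neighborhood of }a.\tag{4}$$

Call $a\in\mathbb R^I$ *rigid* if $c=0$ is the only vector $c\in\mathbb R^I$ for which $c(S)$ is constant on $D(a)$. If $D(a)=D(a')$, then $(a-a')(S)$ is constant on this family. Distinct rigid points therefore have distinct families, so there are only finitely many rigid points.

**Lemma 4.3** (the localization lemma). *If the box $Q\subseteq\mathbb R^I$ contains no rigid point, then $\Delta_Qh_\omega=0$.*

**Proof:** Let $a\in Q$, and take a nonzero $c\in\mathbb R^I$ with $c(S)$ constant on $D(a)$. Its zero set $Z\subseteq U$ contains $u$ and misses some $y\in I$. By Lemma 4.2, a linear function is minimized over $D(a)$ by minimizing separately on $Z$ and on $U\setminus Z$. Whether all the minimizers contain $u$ thus depends only on the coefficients in $Z$. By (4), $h_\omega$ does not depend on the coordinate $y$ in a neighborhood of $a$.

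These neighborhoods cover the compact set $Q$. In a sufficiently fine grid, every cell lies in one of them and has increment zero. $\square$

Now let $D$ be an exchange family, and take $\omega=D$. No point $a\ne0$ is rigid, as the choice $c=a$ shows. By Lemma 4.3 and additivity, $\Delta_Qh_D$ has the same value for all boxes $Q$ with $0$ in their interior. We denote this value by $\beta(D)$. Its sign is determined by the deletion and contraction argument familiar from the beta invariant [4, 7].

**Lemma 4.4.** *If $D$ is even, then $\beta(D)\le0$. If $D$ is odd, then $\beta(D)\ge0$.*

**Proof:** We use induction on $|I|$. If $I=\emptyset$, then either $D=\{\emptyset\}$ and $\beta(D)=0$, or $D=\{\{u\}\}$ and $\beta(D)=1$.

Otherwise choose $y\in I$. If $y$ belongs to all members of $D$ or to none, then $h_D$ does not depend on $a_y$, and $\beta(D)=0$. In the remaining case,
$$D_0=\{S\in D:y\notin S\}\qquad\text{and}\qquad D_1=\{S\setminus\{y\}:y\in S\in D\}$$
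are exchange families on $U\setminus\{y\}$. The first has the parity of $D$, and the second has the opposite parity.

Compute $\beta(D)$ on the box $[-1,1]^{I\setminus\{y\}}\times[-R,R]$ with $R>|I|$. On the face $a_y=R$, all optimal sets avoid $y$, so $h_D=h_{D_0}$. On the face $a_y=-R$, they all contain $y$, so $h_D=h_{D_1}$. Thus
$$\beta(D)=\beta(D_0)-\beta(D_1),$$
and the induction hypothesis gives the stated sign. $\square$

**Lemma 4.5.** *Let $\omega$ be an even exchange function. If no rigid point lies on the boundary of the box $Q\subseteq\mathbb R^I$, then $\Delta_Qh_\omega\le0$.*

**Proof:** Cut $Q$ into a grid by hyperplanes that avoid the finitely many rigid points. Make the grid so fine that a cell containing a rigid point $a$ lies in the neighborhood of $a$ given by (4). Such a cell has $a$ in its interior, so its increment is $\beta(D(a))\le0$. All other cells have increment zero by Lemma 4.3. $\square$

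We can now let the price of $u$ vary as well.

**Theorem 4.6.** *Let $\omega$ be an even exchange function on $U$, with $|U|\ge2$. Then $\Delta_Q\phi\ge0$ for every box $Q\subseteq\mathbb R^U$.*

**Proof:** Write a price vector as $(\tau,a)$, where $\tau$ is the price of $u$ and $a\in\mathbb R^I$. Write $Q=[s,t]\times Q'$ accordingly. Let $\phi_0(a)$ and $\phi_1(a)$ be the maxima of $\omega(S)-a(S)$ over the sets that avoid and contain $u$, respectively. One of them may be $-\infty$. Then
$$\phi(\tau,a)=\max\big(\phi_0(a),\,\phi_1(a)-\tau\big).$$

Let $h_\tau(a)$ be the indicator of $\tau<\phi_1(a)-\phi_0(a)$. It is jointly measurable in $(\tau,a)$, and
$$\phi(t,a)-\phi(s,a)=-\int_s^th_\tau(a)\,d\tau .$$
Hence, for every $z\in\mathbb R^I$,
$$\Delta_{[s,t]\times(Q'+z)}\,\phi=-\int_s^t\Delta_{Q'+z}\,h_\tau\,d\tau.\tag{5}$$

For fixed $\tau$, the function $h_\tau$ equals $h_{\omega_\tau}$, where $\omega_\tau(S)=\omega(S)-\tau\mathbf 1_{\{u\in S\}}$ is an even exchange function. For almost every $z$, the boundary of $Q'+z$ misses the finitely many rigid points of $\omega_\tau$. For such $z$, Lemma 4.5 gives $\Delta_{Q'+z}h_\tau\le0$.

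By Fubini's theorem, the left side of (5) is nonnegative for almost every $z$. It is continuous in $z$, so it is nonnegative at $z=0$. $\square$

**Corollary 4.7.** *For any real weights on the pairs of $U$, with $|U|\ge2$,*
$$\sum_{T\subseteq U}(-1)^{|T|}\nu(T)\ge0.$$

**Proof:** Apply Theorem 4.6 to the function of Lemma 4.1 and the box $[0,L]^U$. At the corner $q^T$, the elements of $T$ are free and all others cost $L$. For large $L$ we get $\phi(q^T)=\max_{S\subseteq T}\omega(S)=\nu(T)$ for every $T$. $\square$

## 5 Matching in general metric spaces

### 5.1 Adding one point

Call $d$ a *tree metric* if every finite subset of $\mathcal X$ embeds isometrically in a weighted tree. By the four-point theorem (see Buneman [3]), this holds if and only if, for any four points, the two most expensive of their three perfect matchings have equal cost.

**Theorem 5.1.** *In any metric space, for every configuration $V$ with $|V|\ge2$ and every point $x$,*
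$$F(V+x)-F(V)\ge\tfrac12\gamma(x,V).$$
*Equality holds for all such $V$ and $x$ if and only if $d$ is a tree metric. Moreover, $F(V)\le F(V')$ for all configurations $V\subseteq V'$.*

**Proof:** Put $k=|V|$ and $\gamma=\gamma(x,V)$. For distinct $u,v\in V$, define
$$c_u=d(u,x)-\gamma,\qquad w_{uv}=c_u+c_v-d(u,v)=2(u|v)_x-2\gamma\ \ge0 .$$
Since these weights are nonnegative, a maximum-weight matching on $T\subseteq V$ may be taken to miss at most one element. Substituting $d(u,v)=c_u+c_v-w_{uv}$ and $d(u,x)=c_u+\gamma$, we obtain
$$M(T)=c(T)-\nu(T)\quad(|T|\text{ even}),\qquad M(T+x)=\gamma+c(T)-\nu(T)\quad(|T|\text{ odd}).$$

The configuration $V$ has $2^{k-1}$ even subsets, and $V+x$ has $2^k$. Also $\sum_T(-1)^{|T|}c(T)=0$, because $k\ge2$. Therefore
$$\begin{aligned}F(V+x)-F(V)&=2^{-k}\Big(\sum_{|T|\text{ odd}}M(T+x)-\sum_{|T|\text{ even}}M(T)\Big)\\&=\frac\gamma2+2^{-k}\sum_{T\subseteq V}(-1)^{|T|}\nu(T).\end{aligned}\tag{6}$$
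Corollary 4.7 gives the inequality. Monotonicity follows, since $F\ge0$ and $F(V)=0$ for $|V|\le1$.

For tree metrics, equality is Proposition 3.2. Conversely, take $k=3$ and order the three weights as $w_1\ge w_2\ge w_3=0$. The alternating sum in (6) equals $w_1+w_2+w_3-w_1=w_2$, so equality forces $w_2=w_3$. The three perfect matchings of $V+x$ have costs $\gamma+c(V)-w_i$. Hence the two most expensive have equal cost. $\square$

The increments also satisfy an upper bound, which is much easier to prove.

**Lemma 5.2.** *If $|V|\ge3$, then $\sum_{x\in V}\big(F(V)-F(V-x)\big)\le F(V)$.*

**Proof:** Let $T$ be a uniform even subset of $V$, and put
$$r_x=2\big(F(V)-F(V-x)\big)=\mathbf E[M(T)\mid x\in T]-\mathbf E[M(T)\mid x\notin T].$$
Since $|V|\ge3$, the events $\{x\in T\}$ are pairwise independent, each with probability $1/2$. For $x\ne y$ this gives
$$r_x+r_y=\mathbf E[M(T)\mid x,y\in T]-\mathbf E[M(T)\mid x,y\notin T]\le d(x,y),$$
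where the inequality comes from (1). Summing over the pairs of a minimum matching, we get $\sum_{x\in T}r_x\le M(T)$. Now take expectations. $\square$

### 5.2 Random subsets and Poisson samples

Let $G(V)$ and $G^o(V)$ be the means of $M(T)$ and $M^o(T)$ over *all* subsets $T\subseteq V$.

**Lemma 5.3.** *Both $G$ and $G^o$ are nondecreasing under inclusion.*

**Proof:** We have $G^o(V)=F(V+o)$, so Theorem 5.1 applies.

For $G$, let $\emptyset\ne V\subseteq V'$. Adjoin to $V'$ a new point $\ast$ at distance $L>\operatorname{diam}V'$ from every element. For $T\subseteq V'$, the cost $M^\ast(T)$ equals $M(T)$ when $|T|$ is even and $M(T)+L$ when $|T|$ is odd. Hence
$$G(V)=F(V+\ast)-L/2\le F(V'+\ast)-L/2=G(V').$$
Finally, $G(\emptyset)=0$. $\square$

**Theorem 5.4.** *The following statements hold in every separable metric space, for both $M$ and $M^o$.*

1. *Let $W$ contain each element $x$ of a configuration $V$ independently with probability $p_x$. On the range $p\in[0,1/2]^V$, the expected cost of $W$ is nondecreasing in each $p_x$.*
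2. *If $\mu\le\mu'$ are finite Borel measures, then the expected cost of $\Pi_\mu$ is at most that of $\Pi_{\mu'}$, where the value $+\infty$ is allowed.*

**Proof:** For the first statement, generate $W$ in two rounds. First form $Y$ by keeping each $x$ with probability $2p_x$. Then keep each element of $Y$ with probability $1/2$. This gives $\mathbf EM(W)=\mathbf EG(Y)$. The sets $Y$ for different values of $p$ can be coupled to increase with $p$, so Lemma 5.3 applies.

For the second statement, Poisson thinning gives $\mathbf EM(\Pi_\mu)=\mathbf EG(\Pi_{2\mu})$. We may obtain $\Pi_{2\mu'}$ from $\Pi_{2\mu}$ by adding an independent Poisson process of intensity $2(\mu'-\mu)$. Lemma 5.3 applies again.

The arguments for $M^o$ are identical. $\square$

**Theorem 5.5.** *Let $\mu$ be a probability measure with a finite first moment, and let $P(t)=\mathbf EM^o(\Pi_{t\mu})$. For $0<s\le t$,*
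$$P(s)\le P(t)\le\frac ts\,P(s).$$

**Proof:** The first inequality follows from Theorem 5.4. For the second, let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$, and put $g_N=\mathbf EF(\{o,X_1,\ldots,X_N\})$. This is finite, and $g_0=0$.

For $N\ge2$, apply Lemma 5.2 and drop the term for $o$, which is nonnegative by Theorem 5.1. Taking expectations gives $N(g_N-g_{N-1})\le g_N$. So $g_N/N$ is nonincreasing for $N\ge1$.

If $K$ is a Poisson variable with mean $2t$, then $P(t)=\mathbf Eg_K$ by thinning. Consequently
$$\frac{P(t)}t=2\,\mathbf E\Big[\frac{g_{K+1}}{K+1}\Big],$$
which is nonincreasing in $t$. $\square$

**Remark 5.6.** Consider an Ising model without external field on a finite connected plane graph, with nonzero couplings of fixed absolute values. Its ground-state energy is a constant plus $2M^o(W)$ [2]. Here $W$ is the set of frustrated bounded faces, $o$ is the outer face, and distances are taken in the dual graph weighted by those absolute values. Suppose the bounded faces are frustrated independently, with probabilities at most $1/2$. By Theorem 5.4, the expected ground-state energy is nondecreasing in each of these probabilities.

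### 5.3 Some small examples

The following examples show that several natural strengthenings are false.

*The bound $1/2$ cannot be raised.* Let $V$ consist of two copies of each of two points at distance one, and keep each element with probability $p$. The cost $M$ is one if both locations receive an odd number of points, and zero otherwise. Its mean is $(2p(1-p))^2$, which decreases strictly on $[1/2,1]$.

*There is no stochastic domination.* On the line, the even subsets of $\{0,2\}$ have costs $0,2$, while those of $\{0,1,2\}$ have costs $0,1,1,2$. Adding a point halves the probability that the cost is at least $2$.

*Subadditivity is not enough.* On the even subsets of a four-element set containing $x$, assign cost $0$ to the empty set, $1$ to the sets containing $x$, and $2$ to the rest. This function satisfies (1). Yet adding $x$ lowers its average from $3/2$ to $5/4$.

*The concavity in (2) does not extend beyond trees.* Take the cycle $1,2,3,4$ with unit edges. Then
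$$F(\{1,3\})=F(\{1,2,3\})=F(\{1,3,4\})=1,\qquad F(\{1,2,3,4\})=5/4.$$
Let $o=1$, and let $\mu$ give masses $\varepsilon,1-2\varepsilon,\varepsilon$ to the points $2,3,4$. By (1), the cost depends only on the parities of the multiplicities. Hence $P(t)=\mathbf EF(Y+o)$, where $Y$ contains each $x$ independently with probability $1-e^{-2t\mu(x)}$. For each $s>0$, as $\varepsilon\to0$,
$$P(s/\varepsilon)\to1+\tfrac14\big(1-e^{-2s}\big)^2.$$
The limit is strictly convex for small $s$, so $P$ is not concave for small $\varepsilon$.

## 6 Samples of fixed size

We now turn to samples of exactly $n$ points, the model used in [5]. For $|V|=2n$ with $n\ge2$ even, let $\overline M(V)$ be the mean of $M(T)$ over the $n$-element subsets of $V$. We compare $\overline M(V)$ with $F(V)$ by way of a shortest tour.

Write $TSP(V)$ and $MST(V)$ for the lengths of a shortest tour and a minimum spanning tree. The first lemma is the standard moat-packing bound (see Jünger and Pulleyblank [10]), averaged over even subsets.

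**Lemma 6.1.** *For $|V|\ge3$, we have $TSP(V)\le2\,MST(V)\le8F(V)$.*

**Proof:** The first inequality comes from walking around the spanning tree.

For the second, join two elements of $V$ when their distance is at most $s$, and let $k(s)$ be the number of components. Kruskal's algorithm shows that $MST(V)=\int_0^\infty(k(s)-1)\,ds$.

Let $T$ be a uniform even subset of $V$, and let $k_T(s)$ count the components that contain an odd number of elements of $T$. In a minimum matching of $T$, some edge longer than $s$ leaves each such component. One edge serves at most two components, so $\int_0^\infty k_T(s)\,ds\le2M(T)$.

When $k(s)\ge2$, each component is odd with probability $1/2$. Thus $\mathbf Ek_T(s)\ge(k(s)-1)/2$ for every $s$, and integrating gives $MST(V)\le4F(V)$. $\square$

**Lemma 6.2.** *Let $|V|=2n$ with $n\ge2$ even. Then*
$$|\overline M(V)-F(V)|\le\frac3{\sqrt n}\,F(V).$$

**Proof:** Put $N=2n$, and let $C$ be the edge set of a shortest tour of $V$. For $\eta\subseteq C$, let $\partial\eta$ be the set of vertices incident with exactly one edge of $\eta$. The map $\partial$ is two-to-one onto the even subsets of $V$, and $\partial\eta=\partial(C\setminus\eta)$. Choose $\eta$ uniformly, and let $\mathcal A$ be the event $|\partial\eta|=n$.

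Let $g(\eta)$ be the average of $M(\partial\eta')$ over the $N$ rotations $\eta'$ of $\eta$ around the cycle. Rotations preserve both the uniform law and $\mathcal A$, so
$$\mathbf Eg=F(V),\qquad \mathbf E[g\mid\mathcal A]=\overline M(V).$$
By (1), toggling an edge of $\eta'$ changes $M(\partial\eta')$ by at most the length of that edge. Hence toggling any one edge of $\eta$ changes $g$ by at most $TSP(V)/N$.

Expand $g=\sum_{S\subseteq C}\hat g(S)\chi_S$, where $\chi_S(\eta)=(-1)^{|S\cap\eta|}$. Parseval's identity gives
$$\sum_S|S|\,\hat g(S)^2=\frac14\sum_{e\in C}\mathbf E\big(g(\eta)-g(\eta\triangle\{e\})\big)^2\le\frac{TSP(V)^2}{4N}.$$
Put $\kappa_S=\mathbf E[\chi_S\mid\mathcal A]$. By the Cauchy–Schwarz inequality,
$$|\overline M(V)-F(V)|=\Big|\sum_{S\ne\emptyset}\hat g(S)\kappa_S\Big|\le\frac{TSP(V)}{2\sqrt N}\sqrt\Lambda,\qquad\text{where }\Lambda=\sum_{S\ne\emptyset}\frac{\kappa_S^2}{|S|}.\tag{7}$$

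We show that $\Lambda<1$. If $|S|$ is odd, complementing $\eta$ shows that $\kappa_S=0$. A nonempty $S$ of even size is the edge boundary $\operatorname{cut}(A)$ of exactly two sets $A\subseteq V$, and then $\chi_S(\eta)=(-1)^{|A\cap\partial\eta|}$.

Given $\mathcal A$, the set $\partial\eta$ is a uniform $n$-element set. The law of $|A\cap\partial\eta|$ is unchanged if we instead fix the $n$-element set and choose $A$ uniformly among the sets of its size $k$. So $\kappa_S$ is the coefficient of $z^k$ in $(1-z)^n(1+z)^n$, divided by $\binom Nk$. It vanishes for odd $k$, and
$$|\kappa_S|=\binom nj\Big/\binom{2n}{2j}\qquad\text{for }k=2j.$$

For $0<k<N$, the number of $k$-element subsets of the cycle that consist of exactly $r$ arcs is $\frac Nr\binom{k-1}{r-1}\binom{N-k-1}{r-1}$. Each has $2r$ boundary edges. By Vandermonde's identity,
$$\sum_{|A|=k}\frac1{|\operatorname{cut}(A)|}=\frac N{2k(N-k)}\sum_{r\ge1}\binom kr\binom{N-k}r\le\frac N{2k(N-k)}\binom Nk .$$
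The standard bounds $4^j/(2\sqrt j)\le\binom{2j}j\le4^j/\sqrt{\pi j}$ give, for $0<j<n$,
$$\frac{\binom nj^2}{\binom{2n}{2j}}=\frac{\binom{2j}j\binom{2n-2j}{n-j}}{\binom{2n}n}\le\frac2\pi\sqrt{\frac n{j(n-j)}}.$$
Combining these estimates, and using $(p+q)^{3/2}\le\sqrt2\,(p^{3/2}+q^{3/2})$, we find
$$\Lambda\le\frac12\sum_{j=1}^{n-1}\frac{\binom nj^2}{\binom{2n}{2j}}\cdot\frac n{4j(n-j)}\le\frac1{4\pi}\sum_{j=1}^{n-1}\Big(\frac1j+\frac1{n-j}\Big)^{3/2}\le\frac{2\sqrt2\,\zeta(3/2)}{4\pi}<1.$$
The lemma now follows from (7) and Lemma 6.1, since $8/(2\sqrt{2n})<3/\sqrt n$. $\square$

Let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$, and put
$$m_n=\mathbf EM(\{X_1,\ldots,X_n\}),\qquad f_N=\mathbf EF(\{X_1,\ldots,X_N\}).$$

**Theorem 6.3.** *Let $\mu$ be a probability measure with a finite first moment on a separable metric space. For all even $n,n'$ with $2\le n\le n'$,*
$$m_{n'}\ge\Big(1-\frac6{\sqrt n}\Big)m_n\qquad\text{and}\qquad\frac{m_n}n\ge\Big(1-\frac6{\sqrt n}\Big)\frac{m_{n'}}{n'}.$$

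**Proof:** By Theorem 5.1, $f_N$ is nondecreasing. By Lemma 5.2, $N(f_N-f_{N-1})\le f_N$ for $N\ge3$, so $f_N/N$ is nonincreasing for $N\ge2$. Since $m_n=\mathbf E\overline M(\{X_1,\ldots,X_{2n}\})$, Lemma 6.2 gives
$$|m_n-f_{2n}|\le\frac3{\sqrt n}f_{2n}.\tag{8}$$

Put $\varepsilon=3/\sqrt n$. We may assume $\varepsilon<1/2$, as the claims are otherwise trivial. Then
$$m_{n'}\ge(1-\varepsilon)f_{2n'}\ge(1-\varepsilon)f_{2n}\ge\frac{1-\varepsilon}{1+\varepsilon}\,m_n\ge(1-2\varepsilon)m_n.$$
The second inequality follows in the same way from $f_{2n}/n\ge f_{2n'}/n'$. $\square$

When $b\lambda<1$, Theorem 1.1 shows that the expected cost on an HST stays bounded. We can now identify the limit in any space.

**Corollary 6.4.** *Under the assumptions of Theorem 6.3, as $n\to\infty$ through even values, $m_n$ converges to $\sup_VF(V)\in[0,\infty]$, where $V$ ranges over the configurations in the support of $\mu$. In particular, the limit depends on $\mu$ only through its support.*

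**Proof:** By (8), it suffices to find the limit of $f_N$. Clearly $f_N\le\sup_VF(V)$.

Conversely, fix $V$ in the support and $\varepsilon>0$. With probability tending to one, the sample contains a configuration $V'$ obtained by moving each element of $V$ by at most $\varepsilon$. Then $F(V')\ge F(V)-\varepsilon|V|$, so Theorem 5.1 gives $\lim_N f_N\ge F(V)-\varepsilon|V|$. Let $\varepsilon\to0$. $\square$

## 7 Conclusion

On hierarchically separated trees, a parity count shows that the expected monochromatic matching cost grows with the sample. For Poisson samples, and for independent selection with probabilities at most $1/2$, we have shown that this conclusion holds in every separable metric space. The tree formula for the effect of one new point becomes a lower bound in general, while the concavity that holds on trees is lost.

For samples of fixed even size, our result is only approximate. We conjecture that $m_{n+2}\ge m_n$ for every even $n$ and every distribution with a finite first moment. It would also be interesting to know whether the expected cost of the bichromatic traveling salesman tour, with both colors drawn from the same distribution, is monotone in every metric space.

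## References

[1] J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

[2] I. Bieche, R. Maynard, R. Rammal and J. P. Uhry. On the ground states of the frustration model of a spin glass by a matching method of graph theory. *Journal of Physics A*, 13:2553–2576, 1980.

[3] P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17:48–50, 1974.

[4] H. H. Crapo. A higher invariant for matroids. *Journal of Combinatorial Theory*, 2:406–417, 1967.

[5] B. Csaba, T. A. Plick and A. Shokoufandeh. Optimal random matchings, tours, and spanning trees in hierarchically separated trees. arXiv:1307.6939, 2013.

[6] A. W. M. Dress and W. Wenzel. A greedy-algorithm characterization of valuated Δ-matroids. *Applied Mathematics Letters*, 4(6):55–58, 1991.

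[7] J. A. Ellis-Monaghan, A. J. Goodall, I. Moffatt, S. D. Noble and L. Vena. Irreducibility of the Tutte polynomial of an embedded graph. *Algebraic Combinatorics*, 5, 2022.

[8] S. Feng. Optimal matching problem on the Boolean cube. arXiv:2503.16713, 2025.

[9] S. Feng. Variance bounds for minimum perfect matching problem by random walk on multinomial distribution. arXiv:2610.14337, 2026.

[10] M. Jünger and W. Pulleyblank. New primal and dual matching heuristics. *Algorithmica*, 13:357–380, 1995.

[11] D. E. Speyer. Tropical linear spaces. *SIAM Journal on Discrete Mathematics*, 22:1527–1558, 2008.

[12] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

[13] J. E. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*. Springer, 1998.
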